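# Dodging Together: Tight Bounds on the Expected Peak in Pure Equilibria of Coincident Peak Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coincident peak pricing (CP) bills consumers for their load at the time of the system peak. It is therefore natural to expect that consumers who minimize their expected bills also minimize the expected peak. We determine how far this can fail in the market model of Shah and Marden, assuming a uniform positive energy rate and an arbitrary bounded baseline distribution. With $N$ flexible consumers, the expected peak in a pure equilibrium exceeds the optimum by at most $1-(1-e^{-N})/N$ times the average flexible load. This constant is best possible for every $N$. It rises from $1/e$ toward $1$, the constant for anytime peak pricing (AP). In relative terms, the pure price of anarchy of CP is exactly $1+1/e$ for one consumer and below $1.61$ for any number, while that of AP is $2$. Under any superlinear power of the demand charge, the additive constant becomes $1$. If two consumers may randomize, the equilibrium peak under CP can approach twice the optimum in expectation, even with a known baseline.

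## I. Introduction

Power systems are sized for their peaks, and demand charges are a main instrument for moving flexible consumption away from them. Under *anytime peak pricing* (AP), a consumer is billed for their own largest load. Under *coincident peak pricing* (CP), they are billed for their load when the system total is largest. Shah and Marden [1] compare the two in a strategic model, judging each by the largest peak that can occur in equilibrium. They find that CP is at least as good as AP when the inflexible baseline load is known, and that it can be worse when the baseline is random.

Their informal explanation is that a linear charge steers consumers toward a small *expected* peak and leaves unlikely outcomes unguarded. This leads them to propose *progressive peak pricing* (PP), in which the charge is superlinear. This paper examines the premise of that explanation: how close does CP come to minimizing the expected peak?

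The premise is correct for consumers who cannot affect when the peak occurs. Other consumers face two distortions. A consumer may add load to a period in order to keep the peak there, because they consume even more elsewhere. A consumer may also decline a move whose benefit would go mostly to others.

Our main result, Theorem 1, gives the exact worst case of the two effects combined. Suppose that the energy rate is the same positive number in all periods, and let $u$ be the total flexible requirement divided by the number of periods. With $N$ consumers playing pure strategies, the expected peak exceeds the optimum by at most
$$\Big(1-\frac{1-e^{-N}}{N}\Big)u,$$
and no smaller constant is valid across all horizons and baseline distributions. The guarantee thus weakens as the same flexible load is divided among more consumers. Theorem 2 shows that this deterioration requires consumers to adopt different load shapes. Theorem 3 shows that CP nevertheless has a smaller pure price of anarchy than AP, by a margin independent of $N$.

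We then test the limits of these guarantees. Theorem 4 shows that every exponent above one erases the worst-case additive advantage over AP, and it gives the exact price of anarchy of PP for one consumer. Proposition 5 shows that the restriction to pure strategies cannot be dropped.

The closest earlier work is [1], which computes equilibrium peaks for deterministic baselines and for a family of random baselines in which consumers cannot change the distribution of the peak time. Chen, Sethuraman, and Xu [2] analyze a deterministic two-period CP game with shifting penalties. Zhang et al. [3] simulate learning dynamics under CP and find that the number of participants matters little in their case study. Jiang, Nie, and Skoulakis [4] obtain distribution-free welfare bounds for strategic storage under per-period prices. To our knowledge, tight distribution-free bounds on the expected peak under CP have not been given before.

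Two of our tools come from monopoly pricing. Our CP lower bounds use the unit-elastic distribution, with which Condorelli and Szentes [5] show that a buyer with values in $[0,1]$ can secure a surplus of $1/e$ against a monopolist. Our upper bounds average deviations against the weight $d\tau/\tau$, as Bergemann and Schlag [6] do for a single price and Chawla, Teng, and Tzamos [7] do for a price vector. The single-consumer constant $1/e$ is the counterpart of the constant in [5], [6]. The results for several consumers require new deviations and a new extremal market.

Section II describes the model, Section III states and discusses the results, and Section IV concludes. **The proofs are collected in the Appendix.**

## II. Electricity Market Model

We use the model of [1] with a uniform time-of-use rate. For $y\in\mathbb R^T$, write $|y|=\sum_t y^t$ and $\max y=\max_t y^t$. Positive and negative parts are denoted $y_+$ and $y_-$, and $\mathbf 1$ is the all-ones vector.

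***– Flexible users:*** Each of $N$ Players has a requirement $r_i>0$ and selects an action from
$$\mathcal A_i=\{a_i\in\mathbb R^T_{\ge0} : |a_i|\ge r_i\}.$$
We write $x=\sum_i a_i$ for the aggregate action, $R=\sum_i r_i$ for the total requirement, and $u=R/T$ for the *average flexible load*.

***– Inflexible users:*** The baseline load $b\in\mathbb R^T_{\ge 0}$ has a distribution with bounded support, with arbitrary correlation across periods. The Players know this distribution and act before $b$ is drawn.

The *coincident peak period* $\hat t$ is the earliest maximizer of $b^t+x^t$, and we call $a_i^{\hat t}$ the *metered load* of Player $i$. Given an energy rate $p>0$, a demand rate $p^{\rm D}>Tp$, and an exponent $\delta\ge1$, the three mechanisms charge
$$J_i^{\rm AP}=p|a_i|+p^{\rm D}\max a_i,\qquad J_i^{\rm CP}=p|a_i|+p^{\rm D}a_i^{\hat t},\qquad J_i^{\rm PP}=p|a_i|+p^{\rm D}\big(a_i^{\hat t}\big)^\delta .$$

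**Definition 1.** An action profile is an *$\varepsilon$-Nash equilibrium* if no Player can lower their expected cost by more than $\varepsilon$ by changing their own action. The set of these profiles under mechanism $\rm M$ is $\mathcal A^{\rm M}(\varepsilon)$. A *Nash equilibrium* is the case $\varepsilon=0$.

Equilibria are thus pure, except in Section III-C. The expected peak produced by an aggregate action $x$ is $\Phi(x)=\mathbb E\max(b+x)$. Two reference values are
$$P_0=\Phi(0),\qquad P^*=\min\{\Phi(x): x\ge0,\ |x|=R\}.$$
The second is what a planner with the Players' information can achieve. Note that $P^*\ge\max(P_0,u)$.

**Definition 2.** The *equilibrium expected peak* of a market is
$$P^{\rm M}=\lim_{\varepsilon\to0^+}\ \sup_{a\in\mathcal A^{\rm M}(\varepsilon)}\Phi\Big(\sum_i a_i\Big).$$
The *gap* and the *price of anarchy* of a mechanism are
$${\rm Gap}({\rm M},N)=\sup\frac{P^{\rm M}-P^*}{u},\qquad {\rm PoA}({\rm M},N)=\sup\frac{P^{\rm M}}{P^*},$$
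where the suprema range over $N$-Player markets with any horizon, requirements, and baseline distribution.

Here $P^{\rm M}$ is the metric of [1] with the worst realization of $b$ replaced by an expectation. Statements about $P^{\rm M}$ concern markets in which $\mathcal A^{\rm M}(\varepsilon)$ is nonempty for all $\varepsilon>0$. We use no general existence theorem, and each of our lower bounds comes from explicit exact equilibria.

## III. Expected Peak Analysis

### A. Anytime and Coincident Peak Pricing

Under AP, the flat action $(r_i/T)\mathbf 1$ is uniquely optimal, so $P^{\rm AP}=P_0+u$. Hence $P^{\rm AP}\le P^*+u\le 2P^*$. For the deterministic baseline $b=(R/(T-1),0,\dots,0)$, we have $P^*=P_0=R/(T-1)$. Letting $T$ grow shows that
$${\rm Gap}({\rm AP},N)=1,\qquad {\rm PoA}({\rm AP},N)=2 .$$

To describe CP, we use a scale on which the baseline alone scores $0$ and AP scores $1$:
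$$z=\frac{P^{\rm CP}-P_0}{u},\qquad z^*=\frac{P^*-P_0}{u}.$$
We also need two increasing functions,
$$g(z)=z+(1-z)\ln(1-z),\qquad \gamma(K)=1-\frac{1-e^{-K}}{K},$$
defined for $z\in[0,1]$ (with $g(1)=1$) and for $K\ge1$.

**Theorem 1.** *Consider the markets of Section II with $N$ Players.*

*(a) Every such market satisfies $z^*\le z\le1$ and*
$$g(z)\le Nz^*. \tag{1}$$

*(b) For every $\zeta\in(0,1)$, there is a sequence of such markets with equal requirements along which $(z,z^*)\to(\zeta,\,g(\zeta)/N)$.*

*(c) The gap of coincident peak pricing is*
$${\rm Gap}({\rm CP},N)=\gamma(N)=1-\frac{1-e^{-N}}{N}.$$

Parts (a) and (b) identify the worst performance of CP as a function of what a planner could achieve. Since $g(z)\ge z^2/2$, they give $z\le\sqrt{2Nz^*}$. In particular, if the flexible load can be scheduled without raising the expected peak at all, then every Nash equilibrium does so. The constants in (c) are approximately $0.368$, $0.568$, and $0.801$ for $N=1$, $2$, and $5$.

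The following examples illustrate the two sources of loss. Both are verified in the Appendix.

**Example 1: Holding the peak in place.** Let $N=1$ and $b=(V,0,\dots,0)$, where $V\in[1/e,1]$ satisfies $\mathbb P[V\ge v]=1/(ev)$ on that interval. With $r_1=T-1/e$, the action $(1-1/e,1,\dots,1)$ is optimal for the Player. It puts just enough load in period 1 to ensure that the peak occurs there, and the expected peak is $1+1/e$. A planner who leaves period 1 empty obtains a peak tending to $1$ as $T\to\infty$.

**Example 2: Waiting for someone else to move.** Suppose that each Player uses one private period and a long block shared by all Players. Whenever a private period is the peak, the shared block is tied with it. A Player who vacates only their private period is then metered in the shared block and gains nothing. A planner can vacate all $N$ private periods and remove just one Player's load from the shared block, which lowers the peak in all $N$ cases. A Player who leaves the shared block bears the whole cost of relocating but is relieved in only one of those cases. This accounts for the factor $N$ in (1).

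In Example 2, the Players have different load shapes. The next result shows that such differences are needed for the gap to exceed $1/e$.

**Theorem 2.** *Let $a$ be a Nash equilibrium under CP with aggregate $x$, and let*
$$K=\sum_{i=1}^N\ \max_{t:\,x^t>0}\frac{a_i^t}{x^t}.$$
*Then $\Phi(x)\le P^*+\gamma(K)\,u$.*

The index $K$ lies between $1$ and the number of distinct shapes $a_i/r_i$. An equilibrium in which all Players use the same shape is therefore within $u/e$ of the optimum, however many Players there are.

The extremal markets of Theorem 1 have long horizons, correlated baselines, and ties, so that small Players can still move the peak. Some such sensitivity is necessary. Suppose that each probability $\pi^t=\mathbb P[\hat t=t]$ is $C$-Lipschitz in $x$ for the $\ell_1$ norm. Deviating entirely to the least likely period shows that $\mathbb E a_i^{\hat t}\le r_i(\min_t\pi^t+2Cr_i)$ at a Nash equilibrium. Since $P^*\ge\mathbb E b^{\hat t}+R\min_t\pi^t$, it follows that $\Phi(x)-P^*\le 2C\sum_i r_i^2$. For fixed $C$ and $R$, this vanishes as the Players become small, in agreement with the intuition in [1].

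Without such regularity, $\gamma(N)\to1$, and one might expect the price of anarchy of CP to approach that of AP as well. It does not.

**Theorem 3.** *For one Player, ${\rm PoA}({\rm CP},1)=1+1/e$. For every $N$,*
$$1+1/e\ \le\ {\rm PoA}({\rm CP},N)\ <\ 1.61 .$$

Informally, the obstruction in Example 2 requires many Players to stack their loads in the same periods. The loss it causes is then small relative to the peak.

### B. Progressive Peak Pricing

PP was designed to guard against bad realizations. We now compute what it can cost in expectation. Define
$$\kappa_\delta=\max_{0<q<1}\ (1-q^\delta)\int_0^q\frac{ds}{1-s^\delta}.$$

**Theorem 4.** *Consider PP with exponent $\delta$ in the markets of Section II.*

*(a) If $\delta>1$, then ${\rm Gap}({\rm PP},N)=1$ for every $N$.*

*(b) If $\delta\ge1$, then ${\rm PoA}({\rm PP},N)\ge1+\kappa_\delta$ for every $N$, with equality for $N=1$. The constant $\kappa_\delta$ increases strictly from $\kappa_1=1/e$ and tends to $1$ as $\delta\to\infty$.*

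The gap is thus discontinuous at $\delta=1$: within this family, only the linear charge improves on the gap of AP. For one Player, the price of anarchy rises from that of CP toward that of AP, and it is about $1.448$ for a quadratic charge. These findings are compatible with the advantages of PP shown in [1], which concern the worst realization.

### C. Randomized Consumption

With a deterministic baseline, pure equilibria under CP attain the optimal peak [1]. This fails if the Players may randomize independently over their actions.

**Proposition 5.** *Let $N\ge2$ and $T\ge N+1$, let the requirements be equal, and let $b=(R/(T-1),0,\dots,0)$ be deterministic. Under CP there is a mixed Nash equilibrium, in which only two Players randomize, whose expected peak is*
$$P^*+\Big(1-\frac1T\Big)u=\Big(1+\Big(1-\frac1T\Big)^2\Big)P^*.$$

In this equilibrium, two Players each place a spike in a random period. Every period then looks equally risky to everyone, and nobody gains by avoiding the known baseline peak. As $T$ grows, the outcome approaches the worst case of AP on both of our measures.

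## IV. Conclusion

Under a uniform positive energy rate, we have found the exact worst-case additive loss in expected peak at pure equilibria of coincident peak pricing, for every number of consumers. We have also shown that its pure price of anarchy stays bounded away from that of anytime peak pricing. The additive guarantee is lost under progressive charges, and both guarantees are lost under randomization.

We have not determined ${\rm PoA}({\rm CP},N)$ for $N\ge2$, and we know of no market exceeding $1+1/e$. The sharp constants for a fixed horizon, for independent baseline loads, and for nonuniform time-of-use rates also remain open.

## References

[1] V. Shah and J. R. Marden. Playing with peaks: A game-theoretic comparison of electricity pricing mechanisms. arXiv:2511.10854, 2025.

[2] L. Chen, J. Sethuraman, and B. Xu. Gaming on coincident peak shaving: Equilibrium and strategic behavior. arXiv:2501.02792, 2025.

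[3] Q. Zhang, S. Zhao, L. Diao, C. Byers, Y. Chen, D. Cansever, and L. Xie. Modeling coincident peak pricing in electricity markets: Challenges and peak shaving effectiveness. arXiv:2605.16794, 2026.

[4] Z. Jiang, X. Nie, and S. Skoulakis. The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660, 2026.

[5] D. Condorelli and B. Szentes. Information design in the holdup problem. *Journal of Political Economy*, 128(2):681–709, 2020.

[6] D. Bergemann and K. H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3):560–569, 2008.

[7] S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. arXiv:1902.10315, 2019.

## Appendix

We call $b+x-a_i$ the *background* of Player $i$. Constants in $O(\varepsilon)$ terms may depend on the market and on the parameter $\lambda$ below, but not on the equilibrium.

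### A. Preliminaries

**Claim 1.** *Let $\beta,y\in\mathbb R^T$ and $0\le\tau<1$. If $s$ maximizes $\beta+\tau y$ and $t$ maximizes $\beta+y$, then $y^s\le y^t$.*

*Proof.* Adding $\beta^s+\tau y^s\ge\beta^t+\tau y^t$ and $\beta^t+y^t\ge\beta^s+y^s$ gives $(1-\tau)(y^t-y^s)\ge0$. ∎

We use Claim 1 in two ways. First, taking $\tau=0$, a Player's metered load is at least their load in any period that maximizes their background.

Second, scaling an action down to total $r_i$ never raises the metered load. To verify an equilibrium under CP or PP, it therefore suffices to check deviations with $|y|=r_i$. For the same reason, every $\varepsilon$-Nash equilibrium satisfies
$$|a_i|\le r_i+\varepsilon/p,\qquad \mathbb E\big(a_i^{\hat t}\big)^\delta\le\mathbb E\big(y^{\hat t(y)}\big)^\delta+\varepsilon/p^{\rm D}\quad\text{for all }y\in\mathcal A_i. \tag{2}$$
Here $\hat t(y)$ is the peak period after Player $i$ switches to $y$, and $\delta=1$ under CP.

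For the upper bounds in Theorems 1–3, fix an $\varepsilon$-Nash equilibrium $a$ under CP. Let $x_*$ be an optimal aggregate action plus $\frac{|x|-R}{T}\mathbf 1$, and put $d=x_*-x$. Then $\sum_t d^t=0$, and (2) gives $\Phi(x_*)=P^*+O(\varepsilon)$. For each realization $b$, define
$$L=b+x,\qquad Q=\max L,\qquad Q_*=\max(L+d),\qquad \Delta=Q-Q_*,$$
$$M_i=\max(L-a_i),\qquad F_i(y)=\max(L-a_i+y)-M_i .$$
Thus $\mathbb EQ=\Phi(x)$ and $\mathbb EQ_*=\Phi(x_*)$. The definitions give
$$M_i\ge Q-a_i^{\hat t},\qquad M_i\ge\max b,\qquad \Delta\le Q-\max b\le x^{\hat t}. \tag{3}$$
Finally, let $\varphi(\lambda)=\lambda-1+e^{-\lambda}$, so that $\gamma(K)=\varphi(K)/K$.

**Claim 2.** *For any $\lambda>0$ and any actions $y_i\in\mathcal A_i$,*
$$\lambda\,\mathbb E x^{\hat t}\le\mathbb E\sum_iF_i(y_i)+\varphi(\lambda)\,u+O(\varepsilon). \tag{4}$$

*Proof.* For $\tau\in[e^{-\lambda},1]$, Player $i$ may deviate to $\tau y_i+(1-\tau)\frac{r_i}{T}\mathbf 1$. Fix $b$ and let $f(\tau)=F_i(\tau y_i)$. This function is nonnegative and is a maximum of finitely many affine functions of $\tau$.

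The flat part of the deviation does not affect the peak period $s$, which therefore maximizes $L-a_i+\tau y_i$. For all but finitely many $\tau$, it follows that $f'(\tau)=y_i^s$, so the metered load is $\tau f'(\tau)+(1-\tau)r_i/T$. Its integral against $d\tau/\tau$ over $[e^{-\lambda},1]$ is
$$f(1)-f(e^{-\lambda})+\varphi(\lambda)\frac{r_i}{T}\ \le\ F_i(y_i)+\varphi(\lambda)\frac{r_i}{T}.$$
Now integrate the second inequality of (2) against $d\tau/\tau$, which has total mass $\lambda$. Exchanging the integral with the expectation and summing over $i$ gives (4). ∎

### B. Proofs of Theorems 1 and 2

#### 1) Upper bounds

For Theorem 1, take $y_i=(a_i+d)_+$. This is feasible because $|y_i|\ge|a_i|+\sum_t d^t\ge r_i$. The vector $L-a_i+y_i$ is the coordinatewise maximum of $L-a_i$ and $L+d$. Hence
$$F_i(y_i)=(Q_*-M_i)_+\le Q_*-\max b .$$
By (3), we also have $\mathbb Ex^{\hat t}\ge\Phi(x)-P_0$. Substitute both bounds into (4), divide by $u$, and let $\varepsilon\to0^+$ to obtain
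$$\lambda z\le Nz^*+\varphi(\lambda)\qquad\text{for all }\lambda>0. \tag{5}$$
Letting $\lambda\to\infty$ gives $z\le1$, and $z\ge z^*\ge0$ holds because $\Phi$ is monotone. For $z\in[0,1]$, the supremum of $\lambda z-\varphi(\lambda)$ over $\lambda>0$ is $g(z)$, obtained as $e^{-\lambda}\to1-z$. This proves (a). Choosing $\lambda=N$ in (5) gives $z-z^*\le\gamma(N)$, which is the upper bound in (c).

For Theorem 2, we have $\varepsilon=0$. Let $w_i=\max_{t:x^t>0}a_i^t/x^t\le1$, and take the feasible action $y_i=(a_i+w_id)_+$. Every coordinate of $L+w_id$ is at most $(1-w_i)Q+w_iQ_*=Q-w_i\Delta$. By (3) and the inequality $a_i^{\hat t}\le w_ix^{\hat t}$,
$$F_i(y_i)\le\big(a_i^{\hat t}-w_i\Delta\big)_+\le w_i\big(x^{\hat t}-\Delta\big).$$
Applying (4) with $\lambda=K=\sum_iw_i$ gives $K\,\mathbb E\Delta\le\varphi(K)u$, which proves Theorem 2. ∎

#### 2) Extremal markets

Fix $\sigma\in(0,1)$ and a positive integer $m$, and let $n=m^2$. In chronological order, the horizon consists of:

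- private periods $1,\dots,N$;
- one further period $o$;
- a shared block $S$ of $m$ periods;
- a block $W$ of $n$ periods.

Every requirement is $r_i=n$. Fix a constant $\Lambda>R$, and set
$$h=\frac{(1-\sigma)n}{m+1},\qquad \rho=\frac1{N(m+1)+n+1}.$$
Let $V\in[\sigma,1]$ satisfy $\mathbb P[V\ge v]=\sigma/v$ for $\sigma\le v\le1$. Then
$$v\,\mathbb P[V\ge v]\le\sigma\ \text{ for all }v\ge0,\qquad \mathbb EV=\sigma-\sigma\ln\sigma=1-g(1-\sigma). \tag{6}$$
The baseline follows one of $N+1$ scenarios and is zero in all periods not mentioned.

- *Scenario $j\in\{1,\dots,N\}$* has probability $(m+1)\rho$. The baseline is $\Lambda+(N-1)h$ in period $j$ and $\Lambda$ on $S$.
- *Scenario $0$* has probability $(n+1)\rho$. The baseline is $\Lambda+(N-1)\sigma+V$ in period $o$ and $\Lambda$ on $W$.

Let $a_i$ equal $h$ on $\{i\}\cup S$, $\sigma$ on $W$, and $0$ elsewhere. Then $|a_i|=n$.

**Claim 3.** *The profile $a$ is a Nash equilibrium under CP.*

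*Proof.* Under $a$, the peak period is $j$ in scenario $j\ge1$ and $o$ in scenario $0$. Each Player's expected metered load is therefore $(m+1)\rho h=\rho n(1-\sigma)$. Let Player $i$ deviate to $y$ with $|y|=n$. We bound the contribution of each scenario to their expected metered load.

In scenario $i$, all $m+1$ periods of $\{i\}\cup S$ maximize their background. By Claim 1, the metered load is at least the average of $y$ over these periods. The contribution is at least $\rho\big(y^i+\sum_{s\in S}y^s\big)$.

In scenario $j\notin\{0,i\}$, period $j$ maximizes their background, so the contribution is at least $\rho y^j$.

In scenario $0$, the peak lies in $\{o\}\cup W$ because $\Lambda>R$. Let $v$ be the maximum of $y$ on that set. The metered load is $y^o$ if $V\ge v-y^o$, and it is $v$ otherwise. Its conditional mean is thus at least $y^o$. By (6), this mean also satisfies
$$v-(v-y^o)\,\mathbb P[V\ge v-y^o]\ \ge\ v-\sigma .$$
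It is therefore at least the weighted average $\big(y^o+n(v-\sigma)\big)/(n+1)$. The contribution is at least $\rho\big(y^o+\sum_{s\in W}y^s-n\sigma\big)$.

The contributions sum to at least $\rho(|y|-n\sigma)=\rho n(1-\sigma)$, so the deviation is not profitable. ∎

Under $a$, the peak exceeds $\max b$ by $h$ in scenarios $1,\dots,N$ and by $0$ in scenario $0$. Hence
$$P^{\rm CP}-P_0\ge N\rho n(1-\sigma).$$

A planner can instead place $(N-1)h$ in each period of $S$, place $N\sigma+(m+N)h/n$ in each period of $W$, and leave the other periods empty. The total is $Nn=R$. In scenarios $1,\dots,N$, the resulting peak equals $\max b$. In scenario $0$, it exceeds $\max b$ by $\sigma+(1-\sigma)\frac{m+N}{m+1}-V\ge0$. Hence
$$P^*-P_0\le\sigma+(1-\sigma)\frac{m+N}{m+1}-\mathbb EV .$$

As $m\to\infty$, we have $\rho n\to1$ and $u\to N$. Using (6), we obtain
$$\liminf z\ge1-\sigma,\qquad \limsup Nz^*\le g(1-\sigma).$$
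Since $g$ is continuous and strictly increasing, (1) forces $z\to1-\sigma$ and $Nz^*\to g(1-\sigma)$. This proves (b).

For $\sigma=e^{-N}$, the difference $z-z^*$ tends to
$$1-\sigma-\frac{1-\sigma-N\sigma}{N}=\gamma(N),$$
which completes the proof of (c). ∎

### C. Proof of Theorem 3

The lower bound is the case $\delta=1$ of the construction in Appendix D.3. The upper bound for $N=1$ follows from Theorem 1(c) and $u\le P^*$. It remains to prove the upper bound for general $N$.

Return to the notation of Appendix A. If $d=0$, then $\Phi(x)=\Phi(x_*)$ and there is nothing to prove. Otherwise, let $\mu=|d_+|=|d_-|>0$. Let Player $i$ withdraw
$$k_i^s=\min\Big\{a_i^s,\ d_-^s,\ \frac{2d_-^s}{x^s}\,a_i^s\Big\}$$
from each period $s$, with $k_i^s=0$ when $x^s=0$, and reinsert this load in proportion to $d_+$:
$$y_i=a_i-k_i+\omega_id_+,\qquad \omega_i=|k_i|/\mu .$$
The three terms in the minimum ensure, respectively, that $y_i\in\mathcal A_i$, that $\omega_i\le1$, and that $\sum_i\omega_i\le2$.

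**Claim 4.** *For every realization $b$,*
$$\sum_iF_i(y_i)\le x^{\hat t}-\Delta_++2\Delta_-+Q/8 .$$

*Proof.* Let $\ell_i=L-k_i+\omega_id_+$ be the total load after Player $i$ deviates, so that $F_i(y_i)=\max\ell_i-M_i$.

Suppose first that $\Delta\le0$. If $d^s\le0$, then $\ell_i^s\le Q$. If $d^s>0$, then $\ell_i^s\le(1-\omega_i)Q+\omega_iQ_*=Q+\omega_i\Delta_-$. By (3), $F_i(y_i)\le a_i^{\hat t}+\omega_i\Delta_-$. Summing over $i$ gives the claim.

Now suppose that $\Delta>0$, and put $\alpha_i=\min(1,a_i^{\hat t}/\Delta)$. Since $x^{\hat t}\ge\Delta$, we have $\sum_i\alpha_i\ge1$. It therefore suffices to show that, for every $i$ and $s$,
$$\ell_i^s-M_i\le a_i^{\hat t}-\alpha_i(\Delta-Q/8)_+ . \tag{7}$$
If $\ell_i^s\le\max(Q_*,M_i)$, then (3) bounds the left side by $(a_i^{\hat t}-\Delta)_+=a_i^{\hat t}-\alpha_i\Delta$, and (7) follows.

Assume instead that $\ell_i^s>\max(Q_*,M_i)$. Either of $d^s\ge0$ and $k_i^s=d_-^s$ would give $\ell_i^s\le L^s+d^s\le Q_*$, so neither holds. Given $d^s<0$, the equality $k_i^s=a_i^s$ would give $\ell_i^s\le M_i$, so it fails too. Hence
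$$\ell_i^s=L^s-\theta a_i^s,\qquad\text{where }\ \theta=2d_-^s/x^s<1 .$$

Let $\xi=Q-L^s$, which lies in $[0,\Delta)$ because $L^s>Q_*$. We have $d_-^s\ge L^s-Q_*=\Delta-\xi$. We also have $x^s\le Q$, since $b\ge0$. Thus $\theta\ge2(\Delta-\xi)/Q$.

Using first $a_i^s\ge L^s-M_i$, then (3), and finally $a_i^{\hat t}\ge\alpha_i\Delta$ and $\alpha_i\le1$, we obtain
$$\ell_i^s-M_i\le(1-\theta)(L^s-M_i)\le(1-\theta)\big(a_i^{\hat t}-\xi\big)\le a_i^{\hat t}-\alpha_i\big[\theta\Delta+(1-\theta)\xi\big].$$
The bracket is nonnegative, and it equals
$$\xi+\theta(\Delta-\xi)\ \ge\ \Delta-(\Delta-\xi)+\frac{2(\Delta-\xi)^2}{Q}\ \ge\ \Delta-\frac Q8 .$$
This proves (7). ∎

Apply (4) with $\lambda=11/8$, for which $\varphi(\lambda)<0.63$. Claim 4 and the inequality $x^{\hat t}\ge\Delta_+$ give
$$\tfrac{11}8\,\mathbb E\Delta_+-2\,\mathbb E\Delta_-\le\tfrac18\,\mathbb EQ+0.63\,u+O(\varepsilon).$$
Both $Q$ and $Q_*$ are at least $u$, so $\Delta_++u\le Q$. Adding $\frac58\mathbb E\Delta_+$ to both sides therefore yields
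$$2\,\mathbb E\Delta\le(0.125+0.63)\,\mathbb EQ+O(\varepsilon).$$
Equivalently, $0.6225\,\Phi(x)\le P^*+O(\varepsilon)$. Letting $\varepsilon\to0^+$ gives ${\rm PoA}({\rm CP},N)\le1/0.6225<1.61$. ∎

### D. Proof of Theorem 4

#### 1) The gap

Apply (2) to the flat action and use Jensen's inequality. This gives $\mathbb Ea_i^{\hat t}\le r_i/T+o(1)$ as $\varepsilon\to0^+$. Since the peak is at most $\max b+x^{\hat t}$, we obtain $P^{\rm PP}\le P_0+u\le P^*+u$.

For the lower bound, we use baselines that determine the peak period, as in [1]. Fix $\eta\in(0,1)$ and $\Lambda>R$. The baseline equals $\Lambda$ in one random period and zero elsewhere. Period 1 is chosen with probability $\pi^1=\eta/(T-1+\eta)$, and each other period with probability $\pi^t=1/(T-1+\eta)$.

When all Players meet their requirements exactly, the chosen period is the peak. Player $i$ therefore minimizes the convex function $\sum_t\pi^t(a_i^t)^\delta$ subject to $|a_i|=r_i$. The first-order conditions give a Nash equilibrium with $a_i^t\propto(\pi^t)^{-1/(\delta-1)}$. With $k=\eta^{-1/(\delta-1)}$,
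$$\Phi(x)=\Lambda+\frac{R\,(\eta k+T-1)}{(k+T-1)(T-1+\eta)}.$$
Placing all flexible load in period 1 shows that $P^*\le\Lambda+R\pi^1$. Hence $\liminf_{T\to\infty}(\Phi(x)-P^*)/u\ge1-\eta$. Letting $\eta\to0$ proves (a).

#### 2) Upper bound for one Player

Let $x_*$ be an optimal action for the planner and let $H=\max x_*$, so that $u\le H\le P^*$. Define $q\ge0$ by
$$(qH)^\delta=\inf_{y\in\mathcal A_1}\mathbb E\big(y^{\hat t(y)}\big)^\delta .$$
The flat action shows that $q\le1$. By (2) and Jensen's inequality, $P^{\rm PP}\le P_0+qH$.

Let $w=\mathbf 1-x_*/H\in[0,1]^T$. For $\tau\in[0,1]$, the action $y_\tau=H(\mathbf 1-\tau w)$ is at least $x_*$ in every period, so it is feasible. Put $\bar w(\tau)=\mathbb E\,w^{\hat t(y_\tau)}\le1$. Convexity of $v\mapsto(1-\tau v)^\delta$ on $[0,1]$ gives
$$q^\delta\le\mathbb E\big(1-\tau w^{\hat t(y_\tau)}\big)^\delta\le1-\big(1-(1-\tau)^\delta\big)\bar w(\tau). \tag{8}$$

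As in Claim 2, the derivative of $\max(b+y_\tau)$ is $-Hw^{\hat t(y_\tau)}$ for all but finitely many $\tau$. Moreover, $\Phi(y_0)=P_0+H$ and $\Phi(y_1)=P^*$. Using $\bar w\le1$ for $\tau\le1-q$ and (8) for $\tau>1-q$, we find
$$\frac{P_0+H-P^*}{H}=\int_0^1\bar w(\tau)\,d\tau\le1-q+\int_{1-q}^1\frac{1-q^\delta}{1-(1-\tau)^\delta}\,d\tau\le1-q+\kappa_\delta .$$
(The last integral is zero if $q\in\{0,1\}$.) Therefore $P^{\rm PP}\le P^*+\kappa_\delta H\le(1+\kappa_\delta)P^*$.

#### 3) Lower bound for any number of Players

Let $q$ attain the maximum defining $\kappa_\delta$. Such a $q$ exists because the maximand is continuous, is positive, and tends to zero at both endpoints. Let $V\in[1-q,1]$ satisfy
$$\mathbb P[V\ge v]=\frac{1-q^\delta}{1-(1-v)^\delta}\qquad(1-q\le v\le1),$$
so that $\mathbb EV=1-q+\kappa_\delta$.

Take $T=n+1$. Player 1 has requirement $n+q$ and plays $(q,1,\dots,1)$. Any other Players spread their requirements evenly over periods $2,\dots,T$, with combined load $\eta$ per period. Here $\eta=1/n$ if $N\ge2$, and $\eta=0$ if $N=1$. The baseline is $(V+\eta,0,\dots,0)$.

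Period 1 is always the peak, so the other Players pay no demand charge and cannot improve. Consider a deviation $y$ of Player 1 with $|y|=n+q$. Period 1 maximizes their background, so their metered load is at least $y^1$. Thus $y^1\ge q$ brings no gain.

If $y^1<q$, then some other coordinate of $y$ exceeds $1$, and the metered load exceeds $1$ whenever $V<1-y^1$. Its expected $\delta$th power is then at least
$$1-\big(1-(y^1)^\delta\big)\,\mathbb P[V\ge1-y^1]=q^\delta .$$
The profile is therefore a Nash equilibrium.

Its expected peak is $\mathbb EV+\eta+q=1+\kappa_\delta+\eta$. Spreading all flexible load evenly over periods $2,\dots,T$ gives a peak of $1+\eta+q/n$. Letting $n\to\infty$ proves ${\rm PoA}({\rm PP},N)\ge1+\kappa_\delta$.

#### 4) The constant

We have $\kappa_1=\max_q(1-q)\ln\frac1{1-q}=1/e$. For $0<s<q<1$, put $A=\ln(1/q)$ and $A'=\ln(1/s)>A$. Then
$$\frac{\partial}{\partial\delta}\ln\frac{1-q^\delta}{1-s^\delta}=\frac{A}{e^{A\delta}-1}-\frac{A'}{e^{A'\delta}-1}>0,$$
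so $\kappa_\delta$ is strictly increasing. Finally, $q(1-q^\delta)\le\kappa_\delta\le1$ for every $q\in(0,1)$, which gives $\kappa_\delta\to1$. ∎

### E. Proof of Proposition 5

Let $r=R/N$ and $h=R/(T-1)$, so that $h\le r$ and $P^*=h$. Players $j=1,2$ independently draw a uniformly random period $s_j\in\{1,\dots,T\}$. If $s_j=1$, Player $j$ uses the flat action. Otherwise, they consume $(r-h)/T$ in every period and an additional $h$ in period $s_j$. All other Players use the flat action.

Fix a Player $i$ and some $j\in\{1,2\}\setminus\{i\}$. Up to an additive constant, the background of Player $i$ consists of a spike of height $h$ in period 1 together with the spikes of the other randomizing Players. If two of these spikes coincide, they do so at $s_j$. Hence $s_j$ always maximizes the background. By Claim 1, every action $y\in\mathcal A_i$ has expected metered load at least $\mathbb E\,y^{s_j}\ge r/T$.

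The flat action attains this bound. Under the proposed strategies, the peak period is $1$ unless $s_1=s_2\ne1$, in which case it is $s_1$. An action with a spike in a given period therefore has expected metered load $(r-h)/T+h/T=r/T$. All actions in use also have the minimum energy cost $pr$. They are thus best responses, and the strategies form a mixed Nash equilibrium.

In this equilibrium, $\mathbb Ex^{\hat t}=u$. The event $s_1=s_2\ne1$ has probability $(T-1)/T^2$, so
$$\mathbb Eb^{\hat t}=h\Big(1-\frac{T-1}{T^2}\Big)=P^*-\frac uT .$$
The expected peak is therefore $P^*+(1-1/T)u$. Substituting $u=(1-1/T)P^*$ gives the second expression in the statement. ∎
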